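# The Limits of Decision-Focused Uncertainty Sets in Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-focused uncertainty set is trained so that the robust decision is cheap, and so that the robust optimal value bounds its cost in conditional value-at-risk (CVaR) at a level $\eta$. For problems with an uncertain objective, we determine what this approach loses even with arbitrary sets, a known distribution, exact training, and favorable tie-breaking.

We first consider two-stage linear programs with right-hand-side uncertainty, finite nonnegative recourse cost, and an unconstrained first stage. We identify the *locked* contexts, where every set yields a robust value that never exceeds the realized cost. If these have probability $\omega$, the least expected robust value attainable at level $\eta$ equals the optimum over all policies at level $(\eta-\omega)/(1-\omega)$, or at level $0$ if $\omega\ge\eta$. A newsvendor is locked exactly when its relative profit margins sum to less than one. As a result, the sampled training problem of Wang, Van Parys, and Stellato is infeasible with overwhelming probability on their motivating example, for every parameterization.

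We then drop the CVaR constraint and judge only the decision. For convex problems with compact decision set and support, whose cost is the maximum of $L\ge2$ nonnegative functions affine in the uncertainty, the worst-case ratio to the mean-CVaR optimum is exactly $L$ for the best point forecast, $\Theta(\sqrt L)$ for the best ellipsoid (not intersected with the support), and exactly $2$ for the best convex set.

## 1 Introduction

A robust optimization (RO) problem turns an uncertainty set into two outputs. One is a decision. The other is its worst-case cost over the set, which we call the *certificate*. Wang et al. (2023) learn contextual sets by optimizing both outputs, subject to a CVaR constraint on the amount by which the realized cost exceeds the certificate. They show that their algorithm accumulates either at feasible points or at stationary points of the constraint violation, and they give finite-sample guarantees for approximately feasible points.

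One may hope to improve this method with richer sets, more data, or a global solver. None of these can overcome a loss that comes from using an uncertainty set in the first place. In this work we measure that loss.

There are two obstacles. A set cannot always choose the decision and the certificate independently. In addition, the optimal decision may not be the robust solution for any set. We quantify both.

### 1.1 Our contributions

All results concern an uncertain objective, which is a special case of the framework of Wang et al. (2023). Ties in the RO problem are resolved in favor of the learner.

- We give the exact price of the certificate for two-stage linear programs with right-hand-side uncertainty, finite nonnegative recourse cost, and an unconstrained first stage (Theorem 3.1). When the objective is the expected certificate, using sets amounts to lowering the risk level from $\eta$ to an explicit level $\eta'$. With an additional average-cost term, the same expression is a lower bound.
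- We find a sharp threshold for the multi-product newsvendor (Proposition 3.1). If the relative margins sum to less than one, a set can do no more than a point forecast. Otherwise, in the absence of sign constraints, closed-form ellipsoids can do everything that arbitrary sets can.
- We show that the training problem in the motivating example of Wang et al. (2023) is infeasible with probability at least $1-e^{-600}$ (Corollary 3.1). Hence no choice of model or solver removes the infeasible alternative from their convergence theorem.
- When only the decision is judged, we prove the ratios $L$, $\Theta(\sqrt L)$, and $2$ for points, plain ellipsoids, and convex sets, on compact convex problems with $L$ nonnegative pieces (Theorem 4.1). If the pieces may be as low as $-\nu$ times the nonnegative cost, the last ratio is exactly $2+\nu$.

### 1.2 Related work

**Learned uncertainty sets.** Besides Wang et al. (2023), sets are trained end-to-end by Chenreddy and Delage (2024), Yeh et al. (2025), and Chen et al. (2026). The last of these bounds the gap between the learned parameter and an oracle parameter. We study the gap that remains between the best set and the best policy.

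**Risk measures and uncertainty sets.** For one function affine in the uncertainty, a coherent risk constraint is equivalent to a robust constraint (Bertsimas and Brown, 2009; Natarajan et al., 2009). For value-at-risk, optimizing over sets loses nothing even for general costs (Kibzun and Kan, 1996), and Kiyani et al. (2025) prove a contextual version. We show how far these equivalences fail for CVaR with several pieces. The idea of using a sublevel set of the optimal cost as the uncertainty set comes from the value-at-risk literature. Chassein and Goerigk (2018) study a related inverse question, namely for which set sizes a given solution stays optimal.

**Point forecasts.** Homem-de-Mello et al. (2026) show that one scenario reproduces the optimal decision in a class of two-stage problems with fixed recourse and fixed costs. The singleton construction in Lemma 3.1 is an instance of this fact. Schutte et al. (2026) characterize when a single scenario is suboptimal. To our knowledge, the worst-case ratios of Theorem 4.1 have not been determined before.

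**Robust approximations of stochastic programs.** Bertsimas and Goyal (2010) show that, under symmetric nonnegative right-hand-side uncertainty, the robust solution over the whole support is a $2$-approximation of a two-stage stochastic program. Bertsimas et al. (2011) give bounds that degrade with the asymmetry. Our upper bounds use a similar scaling argument. Our benchmark is the best decision for the same cost function, and because we choose the set, we need no symmetry.

### 1.3 Layout of the paper

Section 2 states the problem and gives a motivating example. Section 3 treats certificates, and Section 4 treats decisions. Section 5 discusses what remains open. The proofs for points and ellipsoids are in the appendices.

## 2 The optimization problem

Let $x$ be a context, $u\in\mathbf R^m$ an uncertain parameter, and $f(z,u,x)$ the cost of a decision $z\in Z\subseteq\mathbf R^n$. For an integrable random variable $Y$ and $\eta\in(0,1)$, we use the standard formulas
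$$
\mathrm{CVaR}(Y,\eta)=\min_{\alpha}\Big\{\alpha+\frac{\mathbf E(Y-\alpha)_+}{\eta}\Big\}=\max\{\mathbf E[\zeta Y]\mid 0\le\zeta\le1/\eta,\ \mathbf E\zeta=1\},\tag{1}
$$
in which both optima are attained (Rockafellar and Uryasev, 2002; Shapiro et al., 2009, Chapter 6). Setting $a=-\alpha$ gives
$$
\mathrm{CVaR}(Y,\eta)\le0\iff \mathbf E(Y+a)_+\le\eta a\ \text{ for some }a\ge0.\tag{2}
$$
We let $\mathrm{CVaR}(Y,0)=\operatorname{ess\,sup}Y$.

### 2.1 Ideal and induced policies

A *policy* is a measurable map $x\mapsto(z(x),t(x))\in Z\times\mathbf R$ for which $t(x)$ and $f(z(x),u,x)$ are integrable. For a weight $\gamma\ge0$, the joint formulation of Wang et al. (2023) is
$$
\begin{array}{ll}\text{minimize}&\mathbf E[\gamma f(z(x),u,x)+t(x)]\\ \text{subject to}&\mathrm{CVaR}(f(z(x),u,x)-t(x),\eta)\le0.\end{array}\tag{3}
$$
We write $V(\eta)$ for its infimum over all policies. For $\eta>0$, any policy becomes strictly feasible after adding a large constant to $t$.

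A pair $(z,t)$ is *induced* at $x$ if, for some nonempty compact convex set $\mathcal U\subseteq\mathbf R^m$, it solves
$$
\begin{array}{ll}\text{minimize}&t\\ \text{subject to}&f(z,u,x)\le t\quad\forall u\in\mathcal U,\qquad z\in Z.\end{array}\tag{4}
$$
We write $V_{\rm set}(\eta)$ for the infimum of (3) over policies that are induced at every context. This is a lower bound for every parametric family $\mathcal U(\theta,x)$ of such sets.

### 2.2 Motivating example

Consider one product with unit cost $k>0$, price $p>k$, and demand uniform on $[0,1]$, so that $f(z,u)=kz-p\min\{z,u\}$. For the set $[a,b]\subseteq\mathbf R_+$, problem (4) returns $z=a$ and $t=(k-p)a$. Therefore
$$
f(z,u)-t=p(a-u)_+\ge0\quad\text{for all }u.
$$
The worst case over the set is also the *best* case over all demands. The CVaR constraint forces $a=0$, so the vendor orders nothing.

In contrast, let $r=1-k/p$. The order $z=r\eta$ has a cost with CVaR equal to $-pr^2\eta/2<0$. A set can produce this order, but not together with a valid certificate.

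## 3 The price of the certificate

### 3.1 Locked contexts

**Assumption 3.1** (Two-stage structure). We have $Z=\mathbf R^n$ and
$$
f(z,u,x)=c^Tz+Q(Tz-u),\qquad Q(y)=\max\{0,\pi_1^Ty,\dots,\pi_K^Ty\},
$$
where $\pi_1,\dots,\pi_K$, with $K\ge1$, are the nonzero vertices of a polytope containing the origin. The data $c$, $T$, and $\pi_l$ are measurable in $x$, and $c^Td+Q(Td)\ge0$ for all $d$. Policies are also required to have an integrable first-stage cost $c^Tz$.

By linear programming duality, this covers two-stage problems with right-hand-side uncertainty whose recourse cost is finite, nonnegative, and not identically zero. The inequality says that the deterministic problem is bounded below.

**Definition 3.1** (Locked context). A context is *locked* if there is a vector $d$ with
$$
c^Td<1,\qquad \pi_l^TTd\le-1,\quad l=1,\dots,K.
$$

For such a vector,
$$
Q(y+wTd)\le(Q(y)-w)_+\quad\text{for all }y\text{ and all }w\ge0.\tag{5}
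$$
In words, a unit of recourse cost can be removed in every scenario for less than a unit of first-stage cost. Also, $Q(Td)=0$ implies $c^Td\ge0$.

After scaling $d$ slightly, all inequalities in the definition are strict, so $d$ can be taken rational. The set of locked contexts is therefore measurable. Taking the first suitable rational vector in a fixed enumeration gives a measurable choice $d(x)$.

**Lemma 3.1** (Induced pairs). *Let Assumption 3.1 hold. At a locked context, $(z,t)$ is induced if and only if $t=c^Tz$. At any other context, it is induced if and only if $t\ge c^Tz$.*

*Proof.* An induced pair has $t=c^Tz+w$, where $w=\max_{u\in\mathcal U}Q(Tz-u)\ge0$. The set $\{Tz\}$ induces $(z,c^Tz)$ at every context, because $c^Td+Q(Td)\ge0$ for all $d$.

Suppose the context is locked and $w>0$. By (5), the decision $z+wd$ has worst-case cost $c^Tz+wc^Td<t$. This contradicts optimality.

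Now suppose the context is not locked. We claim that
$$
c^Td+\max_l\pi_l^TTd\ge0\quad\text{for all }d.\tag{6}
$$
Otherwise, for some $d$ and $\mu=\max_l\pi_l^TTd$, we have $c^Td+\mu<0\le c^Td+\max\{0,\mu\}$. Then $\mu<0$, and $d/|\mu|$ shows that the context is locked.

Each vertex $\pi_l$ is the unique maximizer of a linear function over the polytope. The maximum is positive, since the polytope contains $0\ne\pi_l$. After scaling, we obtain $y_l$ with $Q(y_l)=\pi_l^Ty_l=1$. Given $z$ and $w\ge0$, let
$$
\mathcal U=Tz-w\operatorname{conv}\{y_1,\dots,y_K\}.
$$
By convexity of $Q$, the worst-case cost of $z$ is $c^Tz+w$. That of $z+d$ is at least
$$
c^T(z+d)+\max_l\pi_l^T(Td+wy_l)\ge c^Tz+w,
$$
by (6). Hence $(z,c^Tz+w)$ is induced. ∎

### 3.2 The effective risk level

For $\eta\in(0,1)$ and a probability $\omega$, we define
$$
\eta'=\begin{cases}(\eta-\omega)/(1-\omega)&\omega<\eta,\\0&\omega\ge\eta.\end{cases}\tag{7}
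$$
The following lemma holds for any $f$ and $Z$.

**Lemma 3.2** (Loss of risk budget). *Let a policy $(z,t)$ be feasible for (3) at level $\eta$. Suppose that $f\ge t$ almost surely on a set $\mathcal L$ of contexts with probability $\omega$. Then there is $t'$ with $\mathbf Et'=\mathbf Et$ such that $(z,t')$ is feasible at level $\eta'$. If $\omega\ge\eta$, then $f\le t$ almost surely.*

*Proof.* By (2), there is $a\ge0$ with $\mathbf E(f-t+a)_+\le\eta a$. Let $s=t$ on $\mathcal L$ and $s=t-a$ elsewhere. Since $f\ge t$ on $\mathcal L$,
$$
\mathbf E(f-t+a)_+=\mathbf E(f-s)_++\omega a.\tag{8}
$$
Thus $\mathbf E(f-s)_+\le(\eta-\omega)a$.

If $\omega\ge\eta$, this gives $f\le s\le t$ almost surely, and we take $t'=t$. Otherwise, let $b=(1-\omega)a$ and $t'=s+b$. Then $\mathbf Et'=\mathbf Et$ and $\mathbf E(f-t'+b)_+\le\eta'b$, so (2) applies. ∎

The next theorem shows that, when $\gamma=0$, this is the entire loss.

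**Theorem 3.1** (Exact price of the certificate). *Let Assumption 3.1 hold, let $\omega$ be the probability that the context is locked, and define $\eta'$ by (7). For every distribution and every $\gamma\ge0$,*
$$
V_{\rm set}(\eta)\ge V(\eta').
$$
*Equality holds if $\gamma=0$ or $\omega=0$.*

*Proof.* By Lemma 3.1, an induced policy has $f-t=Q(Tz-u)\ge0$ at locked contexts. Lemma 3.2 then gives the inequality.

For the converse, let $(z,t')$ be feasible at level $\eta'$. We construct an induced policy that is feasible at level $\eta$. Suppose first that $\eta'>0$.

By (2), there is $b\ge0$ with $\mathbf E(f-t'+b)_+\le\eta'b$. Let $s=\max\{t'-b,c^Tz\}$. The function $s\mapsto s+(f-s)_+/\eta'$ is nonincreasing for $s\le f$, and $c^Tz\le f$. Therefore
$$
\mathbf E[s+(f-s)_+/\eta']\le\mathbf Et'-b+\mathbf E(f-t'+b)_+/\eta'\le\mathbf Et'.\tag{9}
$$

At locked contexts, let $\tilde z=z+(s-c^Tz)d(x)$ and $\tilde s=c^T\tilde z$. Elsewhere, let $(\tilde z,\tilde s)=(z,s)$. Write $\tilde f$ for the cost of $\tilde z$. From $0\le c^Td<1$ and (5),
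$$
c^Tz\le\tilde s\le s,\qquad(\tilde f-\tilde s)_+\le(f-s)_+.\tag{10}
$$
These bounds also give the required integrability.

Set $a=\mathbf E(\tilde f-\tilde s)_+/(\eta-\omega)$. Let $t=\tilde s$ at locked contexts and $t=\tilde s+a$ elsewhere. The policy $(\tilde z,t)$ is induced, by Lemma 3.1. Identity (8) gives $\mathbf E(\tilde f-t+a)_+=\eta a$, so it is feasible at level $\eta$. By (9) and (10),
$$
\mathbf Et=\mathbf E\tilde s+(1-\omega)a=\mathbf E[\tilde s+(\tilde f-\tilde s)_+/\eta']\le\mathbf Et'.
$$

If $\eta'=0$, then $c^Tz\le f\le t'$ almost surely. We use the same construction with $s=\max\{t',c^Tz\}$ and $a=0$. By (10), $\tilde f\le t\le t'$ almost surely.

This proves equality for $\gamma=0$. If $\omega=0$, then $\tilde z=z$ almost surely, so the term $\gamma\mathbf Ef$ is unchanged. ∎

For instance, let $\eta=0.1$ and $\gamma=0$. If $9\%$ of the contexts are locked, the best sets cost as much as the best policy at level about $0.011$. If $10\%$ are locked, they cost as much as almost-sure protection in *every* context.

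### 3.3 The newsvendor threshold

Consider $n$ products with costs and prices $0<k_i\le p_i$, and let $f=k^Tz-p^T\min\{z,u\}$. We define the relative margins $r_i=1-k_i/p_i$ and their sum $R=\sum_ir_i$. This cost has the form of Assumption 3.1, with
$$
c=k-p,\qquad T=I,\qquad Q(y)=\sum_ip_i(y_i)_+.
$$
The polytope is $\prod_i[0,p_i]$. We write $\odot$ for the componentwise product.

**Proposition 3.1** (Newsvendor).

*(a) The context is locked if and only if $R<1$.*

*(b) Let $R<1$, $Z=\mathbf R^n_+$, and $\emptyset\ne\mathcal U\subseteq\mathbf R^n_+$. Every solution of (4) has $t=c^Tz$, even if $\varepsilon\|z\|_2^2$ with $\varepsilon\ge0$ is added to the objective.*

*(c) Let $R\ge1$, $Z=\mathbf R^n$, $j=\lfloor R\rfloor$, and $\delta=\sqrt{j+1}-\sqrt j$. For any $z$ and $w\ge0$, the pair $(z,c^Tz+w)$ is induced by the ellipsoid*
$$
\{u\mid\|p\odot(u-z)-\rho\delta\mathbf 1\|_2\le\rho\},\qquad\rho=\frac{w}{\delta\sqrt{j(j+1)}}.
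$$

*Proof.* (a) The vertex inequalities of Definition 3.1 hold exactly when $p_id_i\le-1$ for all $i$. Under these inequalities, the minimum of $c^Td=-\sum_ir_ip_id_i$ is $R$.

(b) Suppose $w=t-c^Tz>0$, and let $z'_i=(z_i-w/p_i)_+$. Every $u\in\mathcal U$ satisfies $p_i(z_i-u_i)\le w$ and $u_i\ge0$, so $z'\le u$. The worst-case cost of $z'$ is thus $c^Tz'\le c^Tz+Rw<t$. Since also $\|z'\|_2\le\|z\|_2$, the pair $(z,t)$ is not optimal.

(c) Let $e=p\odot d$, and write $|\xi|=\mathbf 1^T\xi$. The worst-case cost of $z+d$ is
$$
c^Tz-r^Te+\max_{\xi\in\{0,1\}^n}\big\{\xi^Te+\rho(\sqrt{|\xi|}-\delta|\xi|)\big\}.
$$
The concave sequence $\sqrt i-\delta i$ attains its maximum $\delta\sqrt{j(j+1)}$ at $i=j$ and $i=j+1$. So the cost at $d=0$ is $c^Tz+w$.

For general $d$ we use systematic sampling (Madow, 1949). Let $R_i=r_1+\dots+r_i$ and $R_0=0$, let $\vartheta$ be uniform on $[0,1)$, and set $\xi_i=\lfloor R_i+\vartheta\rfloor-\lfloor R_{i-1}+\vartheta\rfloor$. Then $\xi\in\{0,1\}^n$, $\mathbf E\xi=r$, and $|\xi|\in\{j,j+1\}$. Bounding the maximum below by the expectation over $\xi$ shows that the cost is at least $c^Tz+w$. ∎

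We now apply this to the example of Wang et al. (2023, Section 2.5). It has two products, $Z=\mathbf R^2_+$, and sets contained in $\mathbf R^2_+$. The contexts are
$$
k=\max\{0.5,(4,5)+\delta_1\},\qquad p=k+|\delta_2|,
$$
where the entries of $\delta_1$ and $\delta_2$ are independent $\mathcal N(0,1.5^2)$ variables. Demand is conditionally Gaussian with identity covariance, and all data are clipped to $[0,20]$.

Training uses $N=600$ independent samples and imposes $H(\alpha,\theta)=0$, where
$$
H(\alpha,\theta)=\Big(\alpha+\frac1{\eta N}\sum_{i=1}^N(g_i(\theta)-\alpha)_+-\kappa\Big)_+.
$$
Here $\kappa<0$, and $g_i(\theta)$ is the cost minus the certificate on sample $i$. The suggested risk levels are $\eta\le0.2$.

**Corollary 3.1** (Infeasibility for every parameterization). *In this example, let $0<\eta\le0.2$, and allow any family of nonempty sets $\mathcal U(\theta,x)\subseteq\mathbf R^2_+$, with or without the penalty $\varepsilon\|z\|_2^2$.*

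*(a) The contexts with $R<1$ have probability greater than $0.92$. Every resulting policy that is feasible for (3) orders nothing on almost all of them.*

*(b) With probability at least $1-e^{-600}$ over the training data, $H(\alpha,\theta)\ge|\kappa|$ for all $\alpha$ and $\theta$.*

*Proof.* If $p_i<2k_i$ for both products, then $R<1$, and clipping preserves these inequalities. Each variable $\pm\delta_{2,i}-\delta_{1,i}$ has distribution $\mathcal N(0,4.5)$. With $\Phi$ the standard normal distribution function, a union bound gives
$$
\mathbf P(R\ge1)\le2\Phi(-4/\sqrt{4.5})+2\Phi(-5/\sqrt{4.5})<0.06+0.02.
$$

By Proposition 3.1(b), $f-t=Q(z-u)\ge0$ whenever $R<1$. Lemma 3.2 then forces $z\le u$ almost surely on these contexts. Given the context, each demand is zero with positive probability, so $z=0$. This proves (a).

By Hoeffding's inequality, at least $0.2N\ge\eta N$ samples have $R<1$, except with probability at most $\exp(-2\cdot600\cdot0.72^2)<e^{-600}$. These samples have $g_i(\theta)\ge0$ for all $\theta$. For $\alpha<0$, each contributes at least $-\alpha$ to the sum, so
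$$
\alpha+\frac1{\eta N}\sum_{i=1}^N(g_i(\theta)-\alpha)_+\ge0.
$$
For $\alpha\ge0$ this inequality is immediate, which proves (b). ∎

**Remark 3.1.** Algorithm 2 of Wang et al. (2023) increases its penalty unless a violation measure, which is at least $H$, improves on its recorded value by a fixed factor. On the event in (b), this can happen only finitely often, so the penalty diverges. The infeasible alternative in their Theorem 3.2 therefore cannot be removed, although (3) is strictly feasible. Their finite-sample guarantee (their Theorem 4.1) requires $H\le\epsilon<|\kappa|$, which no parameter satisfies.

This contradicts neither their theorems nor their experiments, where the radius is recalibrated to a violation frequency after training.

## 4 The price of the decision

A natural response to Section 3 is to discard the robust value and estimate the risk of the decision separately. We now ask how good that decision can be. We fix a context, $\eta\in(0,1)$, and $\gamma\ge0$, and we let
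$$
J(z)=\gamma\mathbf Ef(z,u)+\mathrm{CVaR}(f(z,u),\eta),\qquad J^\star=J(z^\star)=\min_{z\in Z}J(z).
$$

**Assumption 4.1** (Maximum of affine functions). The set $Z$ is nonempty, compact, and convex, and $u$ takes values in a compact convex set $S$. The cost is
$$
f=\max_{l=1,\dots,L}f_l,\qquad f_l(z,u)=P_l(z)^Tu+a_l(z),
$$
with $P_l$ affine and $a_l$ convex and continuous. For a given $\nu\ge0$, we have $f\ge0$ and $f_l\ge-\nu f$ on $Z\times S$.

The case $\nu=0$ means that all pieces are nonnegative, as for a maximum of machine loads. The case $\nu=1$ covers polyhedral norms of a biaffine residual.

For a class $\mathcal C$ of sets, we define
$$
\Gamma_{\mathcal C}(L,\nu)=\sup_{\text{instances}}\ \inf\{J(z)/J^\star\mid z\text{ solves (4) for some }\mathcal U\in\mathcal C\}.
$$
The supremum is over all dimensions, data, and distributions that satisfy Assumption 4.1 with $J^\star>0$. We consider single points (pt), ellipsoids $\{b+Av\mid\|v\|_2\le1\}$ (ell), and all nonempty compact convex sets (cvx). The sets may leave $S$, and they are not intersected with it.

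**Theorem 4.1** (Approximation ratios). *For all $L\ge2$, $\eta\in(0,1)$, $\gamma\ge0$, and $\nu\ge0$,*
$$
\Gamma_{\rm pt}(L,0)=L,\qquad\frac{\sqrt L}{14}\le\Gamma_{\rm ell}(L,0)\le\frac{\sqrt L+3}{2},\qquad\Gamma_{\rm cvx}(L,\nu)=2+\nu.
$$

In particular, nonnegativity of $f$ alone gives no finite ratio. We prove the last identity here, and the other two statements in Appendices A and B.

### 4.1 Upper bound for convex sets

The upper bound holds scenario by scenario. Fix any $\bar z\in Z$ and write $\phi(u)=f(\bar z,u)$. Let $u_0$ minimize $\phi$ on $S$, and let $\phi_0=\phi(u_0)$. We use the sets
$$
\mathcal U_\ell=\{u\in S\mid\phi(u)\le\ell\},
$$
which add $L$ linear inequalities to $S$.

**Proposition 4.1** (Scenario-wise bound). *Let Assumption 4.1 hold, let $\ell>\phi_0$, and let $(z,t)$ solve (4) for $\mathcal U_\ell$. Then $0\le t\le\ell$ and*
$$
f(z,u)\le t\Big(1+(1+\nu)\frac{(\phi(u)-\ell)_+}{\ell-\phi_0}\Big)\quad\text{for all }u\in S.\tag{11}
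$$
*In particular, for every $\delta>0$ there is a level $\ell$ at which every solution satisfies*
$$
f(z,u)\le(2+\nu)\max\{f(\bar z,u),\delta\}\quad\text{for all }u\in S.
$$

*Proof.* The pair $(\bar z,\ell)$ is feasible, so $t\le\ell$. Also $t\ge f(z,u_0)\ge0$. If $\phi(u)\le\ell$, then (11) is the robust constraint.

Otherwise, let $\lambda=(\ell-\phi_0)/(\phi(u)-\phi_0)$ and $v=(1-\lambda)u_0+\lambda u$. By convexity, $v\in\mathcal U_\ell$. Each piece is affine in $u$, and $f_l(z,u_0)\ge-\nu f(z,u_0)\ge-\nu t$. Hence
$$
\lambda f_l(z,u)=f_l(z,v)-(1-\lambda)f_l(z,u_0)\le t+(1-\lambda)\nu t.
$$
Dividing by $\lambda$ gives $f_l(z,u)\le t(1+(1+\nu)(1/\lambda-1))$, which is (11).

For the last claim, let $\sigma=\max\{\phi_0,\delta\}$ and $\ell=\phi_0+(1+\nu)\sigma$. Then $\sigma\le\ell\le(2+\nu)\sigma$, so (11) gives
$$
f(z,u)\le(2+\nu)\big(\sigma+(\phi(u)-\sigma)_+\big)=(2+\nu)\max\{\phi(u),\delta\}.\qquad∎
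$$

Taking $\bar z=z^\star$ gives $J(z)\le(2+\nu)(J^\star+(1+\gamma)\delta)$. Letting $\delta\to0$ proves $\Gamma_{\rm cvx}(L,\nu)\le2+\nu$.

**Remark 4.1** (A valid certificate). Let $\gamma=0$, $\bar z=z^\star$, and $\ell=J^\star$. If $J^\star>\phi_0$, we bound $(\phi-\ell)_+$ by $\phi-\phi_0$ in (11) and take the CVaR of both sides. This gives
$$
t\le J^\star\le\mathrm{CVaR}(f(z,u),\eta)\le(2+\nu)t.
$$
If $J^\star=\phi_0$, the set has probability one and the same bounds hold. So for this set and nonnegative pieces, twice the robust value is a valid CVaR certificate, within a factor two of the optimum.

### 4.2 Lower bound for convex sets

**Proposition 4.2** (Tightness). *For every $\nu\ge0$, the ratio $2+\nu$ is approached by instances with one uncertain parameter, two pieces, and $Z$ a simplex.*

*Proof.* Let $\beta=1+\nu$, $C=(1+\beta)^2$, and $0<\epsilon\le1$. Let $Z$ be the unit simplex with coordinates $z_0,\dots,z_3$, and define
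$$
B=(1+\epsilon)z_0(1+\beta u)+Cz_3u,\qquad f_1=B+Cz_1,\qquad f_2=B+C(z_2u-\nu z_1).
$$
For $u\ge0$, we have $f_1\ge0$ and $f_2\ge-\nu f_1$, as Assumption 4.1 requires.

*Every robust solution has $z_0=0$.* Both pieces are nondecreasing in $u$. Thus (4) minimizes $f(z,s)$, where $s=\max\mathcal U$. We can write
$$
f(z,s)=z_0(1+\epsilon)(1+\beta s)+(1-z_0)f(z',s)
$$
for some $z'\in Z$ with $z'_0=0$. It therefore suffices to find a point of this face with cost below $(1+\epsilon)(1+\beta s)$.

If $s<0$, the vertex $z_3=1$ has cost $Cs<(1+\epsilon)\beta s$, because $C\ge4\beta$. If $s\ge0$, take $z_1=s/(s+\beta)$ and $z_2=\beta/(s+\beta)$. Both pieces then equal $Cs/(s+\beta)$. This is at most $1+\beta s$, since
$$
(1+\beta s)(s+\beta)-Cs=\beta(s-1)^2.
$$

*Every decision with $z_0=0$ is expensive.* Take $0<\lambda<\eta$ and $q=\lambda(\gamma+1/\eta)/(1+\gamma)<1$. Let $u=1/q$ with probability $\lambda$ and $u=0$ otherwise, with $S=[0,1/q]$. By monotonicity in $u$,
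$$
J(z)=(1+\gamma)\big((1-q)f(z,0)+qf(z,1/q)\big).
$$
The vertex $z_0=1$ has value $(1+\gamma)(1+\epsilon)(1+\beta)$. For $z_0=0$, we use $f_1$ at $0$ and $f_2$ at $1/q$ to obtain
$$
J(z)\ge(1+\gamma)C(1-\beta qz_1)\ge(1+\gamma)C(1-\beta q).
$$
We have $J^\star>0$, because $f(z,1/q)>0$ on $Z$. The ratio is at least $(1+\beta)(1-\beta q)/(1+\epsilon)$, which tends to $2+\nu$ as $\lambda,\epsilon\to0$. ∎

Repeating a piece extends the bound to every $L\ge2$.

## 5 Conclusions and discussion

We have identified two losses that no choice of uncertainty set can remove. Using the robust value as a CVaR certificate consumes risk budget at the locked contexts, and can make training infeasible. Under Assumption 3.1, whether a context is locked is decided by a linear program in the vertices $\pi_l$. For the newsvendor it is decided by a sum of margins. This test can be run before training.

When the certificate is estimated separately, a factor of two remains for nonnegative pieces. The same analysis supports the use of sets, since point forecasts can lose a factor $L$.

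Several questions remain open. The equality in Theorem 3.1 assumes an unconstrained first stage, and we prove only the lower bound when both $\gamma$ and $\omega$ are positive. We determine the ratio for ellipsoids only up to a constant, and our lower bound does not cover ellipsoids intersected with the support. Finally, our upper bounds show that good sets exist. They do not show that a first-order method finds them.

## Appendix A. Proof of the ratio for point forecasts

**Upper bound.** Let $\mathcal Q=\{\zeta\mid\gamma\le\zeta\le\gamma+1/\eta,\ \mathbf E\zeta=1+\gamma\}$. By (1), $J(z)=\max_{\zeta\in\mathcal Q}\mathbf E[\zeta f(z,u)]$. The set
$$
D=\{\mathbf E[\zeta u]/(1+\gamma)\mid\zeta\in\mathcal Q\}
$$
is convex. It is compact because $\mathcal Q$ is weak-* compact.

Let $F=\sum_lf_l$. This function is affine in $u$, it satisfies $F\le Lf$, and $F\ge f$ on $Z\times S$. Consider the correspondence on $Z\times D$ given by
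$$
(z,v)\mapsto\operatorname*{argmin}_{Z}f(\cdot,v)\times\operatorname*{argmax}_{D}F(z,\cdot).
$$
It maps a nonempty compact convex set to itself, has nonempty convex values, and has a closed graph. By the theorem of Kakutani (1941), it has a fixed point $(z,v)$. Then $z$ solves (4) for $\mathcal U=\{v\}$, and
$$
J(z)\le\max_{\zeta\in\mathcal Q}\mathbf E[\zeta F(z,u)]=(1+\gamma)F(z,v)\le(1+\gamma)Lf(z,v)\le(1+\gamma)Lf(z^\star,v)\le LJ^\star.
$$
The last step is Jensen's inequality under a density $\zeta/(1+\gamma)$ that defines $v$.

**Lower bound.** For $u\in\mathbf R^{L-1}$, write $u_L=1-\sum_{l<L}u_l$. Let $u$ be uniform on the $L$ vertices of the simplex $S=\{u\mid u_1,\dots,u_L\ge0\}$. Let $Z$ be the unit simplex with coordinates $z_0,\dots,z_L$, and for $\epsilon>0$ let
$$
f_l(z,u)=(1+\epsilon)z_0+L^2z_lu_l,\quad l=1,\dots,L.
$$

At any forecast $v\in\mathbf R^{L-1}$, some decision with $z_0=0$ has cost at most $1$. If $v_l\le0$ for some $l$, take $z_l=1$. Otherwise, take $z_l$ proportional to $1/v_l$. The cost is then $L^2/\sum_lv_l^{-1}\le1$, by the Cauchy–Schwarz inequality.

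As in Proposition 4.2, every solution of (4) therefore has $z_0=0$. Its expected cost is $(1/L)\sum_lL^2z_l=L$, so $J(z)\ge(1+\gamma)L$. Since $0<J^\star\le(1+\gamma)(1+\epsilon)$, letting $\epsilon\to0$ completes the proof. ∎

## Appendix B. Proof of the ratio for ellipsoids

**Upper bound.** We adapt the usual enclosure of a cube in a ball. Use the notation of Section 4.1 with $\bar z=z^\star$. Fix $\delta,\epsilon>0$, and let $\sigma=\max\{\phi_0,\delta\}$. Define
$$
y(u)=(f_l(\bar z,u))_{l=1}^L,\qquad y_0=y(u_0)\in[0,\sigma]^L,\qquad\bar y=(y_0+\sigma\mathbf 1)/2.
$$
The set
$$
\mathcal F=\Big\{\frac s2y_0+\frac{\sigma\sqrt L}{2}e\ \Big|\ s\in\mathbf R,\ e\in\mathbf R^L,\ s^2+\sqrt L\|e\|_2^2\le1+\sqrt L\Big\}
$$
is a full-dimensional centered ellipsoid. It is thus the unit ball of a Euclidean norm $\|\cdot\|_{\mathcal F}$. By the Cauchy–Schwarz inequality, $|s|+\sqrt L\|e\|_2\le1+\sqrt L$. So every coordinate of a point of $\mathcal F$ is at most $\sigma(1+\sqrt L)/2$.

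Choose $M>\max_{u\in S}\|u\|_2$, and consider the ellipsoid
$$
\mathcal U=\{v\mid\|y(v)-\bar y\|_{\mathcal F}^2+\epsilon\|v\|_2^2/M^2\le1+\epsilon\}.
$$
Since $\bar y\le\sigma\mathbf 1$, we have $\phi\le(1+\epsilon)\sigma(\sqrt L+3)/2$ on $\mathcal U$.

For $u\in S$, let $\lambda=\sigma/\max\{\phi(u),\sigma\}$ and $v=(1-\lambda)u_0+\lambda u\in S$. Then $\lambda y(u)\in[0,\sigma]^L$, and
$$
y(v)-\bar y=\frac{1-2\lambda}{2}y_0+\Big(\lambda y(u)-\frac\sigma2\mathbf 1\Big).
$$
This has the form in the definition of $\mathcal F$, with $|s|\le1$ and $\|e\|_2\le1$. Hence $v\in\mathcal U$.

Let $z$ solve (4) for $\mathcal U$. Since $f_l(z,u_0)\ge0$, we have $\lambda f_l(z,u)\le f_l(z,v)\le\max_{\mathcal U}\phi$. Therefore
$$
f(z,u)\le(1+\epsilon)\frac{\sqrt L+3}{2}\max\{f(z^\star,u),\delta\}\quad\text{for all }u\in S.
$$
Letting $\delta,\epsilon\to0$ gives the upper bound.

**Lower bound.** The claim is trivial for $L=2$. Otherwise, let $m$ be the largest power of two with $3m\le L$, so that $m>L/6$. Let $h_1,\dots,h_m\in\{-1,1\}^m$ be the mutually orthogonal rows of a Hadamard matrix. Let $u$ be uniform on these rows, and let $S$ be their convex hull.

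Let $Z$ be the unit simplex with coordinates $z_0,\dots,z_m$, and let $C=\sqrt{m/2}$. The pieces, repeated if necessary, are
$$
z_0(1+u_l),\qquad z_0(1-u_l),\qquad Cz_lh_l^Tu,\qquad l=1,\dots,m.
$$
All are nonnegative on $Z\times S$. The vertex $z_0=1$ has cost $2$ almost surely, so $J^\star\le2(1+\gamma)$. Since $f(z,h_l)\ge\max\{2z_0,Cmz_l\}$, we have $J^\star>0$ and
$$
J(z)\ge(1+\gamma)C(1-z_0).\tag{12}
$$

Take any ellipsoid $\mathcal U=\{b+Av\mid\|v\|_2\le1\}$, and let $\tau=\max_{u\in\mathcal U}\|u\|_\infty$. Each row $A_j$ satisfies $|b_j|+\|A_j\|_2\le\tau$. By orthogonality,
$$
\frac1m\sum_l\big((h_l^Tb)^2+\|A^Th_l\|_2^2\big)=\|b\|_2^2+\|A\|_F^2\le m\tau^2.
$$
The positive numbers $s_l=|h_l^Tb|+\|A^Th_l\|_2+\sqrt{2m}$ therefore have mean $\bar s\le\sqrt{2m}(1+\tau)$. They also satisfy $h_l^Tu\le s_l$ on $\mathcal U$.

Consider the decision with $z_0=1/2$ and the remaining mass distributed in proportion to $1/s_l$. On $\mathcal U$, the first two families of pieces are at most $(1+\tau)/2$. The third is at most
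$$
\frac{C}{2\sum_ls_l^{-1}}\le\frac{C\bar s}{2m}\le\frac{1+\tau}{2}.
$$
Every decision has worst-case cost at least $z_0(1+\tau)$. Hence every solution of (4) has $z_0\le1/2$, and (12) gives
$$
\frac{J(z)}{J^\star}\ge\frac C4=\sqrt{\frac m{32}}>\sqrt{\frac L{192}}>\frac{\sqrt L}{14}.\qquad∎
$$
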